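# The Minimax Cost of a Few Gross Errors in Estimating the Generalized Pareto Shape

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much efficiency must be given up to protect an estimator of the shape $\xi<1/2$ of the generalized Pareto distribution (GPD) against $k$ gross errors. The scale is unknown, $1\le k=o(\sqrt n)$, and the errors may be placed after the sample has been seen. We find the leading term, with its constant, of the amount by which $n$ times the local minimax mean squared error exceeds the asymptotic variance of maximum likelihood. With $\varepsilon=k/\sqrt n$, this excess has order $\varepsilon\log(1/\varepsilon)$ for heavy tails ($\xi<0$), $\varepsilon\log^2(1/\varepsilon)$ for $\xi=0$, and $\varepsilon^{(1-2\xi)/(1-\xi)}$ for $0<\xi<1/2$. The lower bound holds for all estimators, even when $k=1$, and a Winsorized one-step estimator tuned to $k$ and the local shape attains it. For $\xi\ne0$, no deterministic tuning sequence $\alpha_n\in[0,1]$ gives the optimal order to the *minimum density power divergence estimator* (MDPDE). If the MDPDE stays root-$n$ consistent under the errors, its excess has order at least $\varepsilon^{2/3}$ for $\xi<0$, and at least $\{\log(k\log n)/\log n\}^2$ for $0<\xi<1/2$.

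**Keywords:** Adversarial contamination, density power divergence, extreme values, local minimax risk, second-order efficiency, Winsorization.

## 1 Introduction

Juárez and Schucany (2004) fit the GPD with the MDPDE of Basu, Harris, Hjort, and Jones (1998). Their motivation is that one wrong extreme can ruin a maximum likelihood fit. The MDPDE buys protection through a constant $\alpha$, and they tabulate the efficiency that each $\alpha$ costs. This leaves open how much of the cost is necessary. We answer that question for the shape parameter when the number of wrong observations is $o(\sqrt n)$.

Robust fitting of the GPD goes back to Dupuis (1998) and Peng and Welsh (2001). Huet and Prosdocimi (2025) extend the MDPDE to block maxima. The closest optimality results are those of Ruckdeschel and Horbenko (2013), who apply the theory of Rieder (1994) to the GPD. They minimize the first-order mean squared error among asymptotically linear estimators, when a fraction $r/\sqrt n$ of the data is contaminated independently of the rest. With $o(\sqrt n)$ errors, a first-order theory sees no loss of efficiency.

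We use the replacement model of Donoho and Huber (1983), in which the errors may depend on the sample. Minimax results in this model usually determine the risk up to a constant factor; see, for instance, Minasyan and Zhivotovskiy (2025) for Gaussian data. Iverson, Kamath, Mouzakis, and Smith (2026) study the related question of how sensitive a robust estimator is to changes in its sample. A bound up to a constant factor does not detect a vanishing loss of efficiency. We know of no earlier determination of that loss for the GPD.

Clipping the score is an idea of Huber and Hampel (see Hampel et al., 1986), and our clipping equation has the form found in Huber's (1965) robust test. The main contribution here is the matching lower bound. Its proof combines an explicit way of corrupting the sample with the identity behind the van Trees inequality (Gill and Levit, 1995) and an independence argument modeled on the convolution theorem of Hájek (1970).

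Section 2 gives the lower bound and the estimator that attains it. Section 3 treats the MDPDE, Section 4 evaluates the results at three shapes, and Section 5 discusses their scope. The proofs are in the appendices.

## 2 Minimax Risk under Gross Errors

Let $X=(X_1,\dots,X_n)$ be a random sample from
$$f(x;\theta)=\beta^{-1}(1-\xi x/\beta)_+^{1/\xi-1},\qquad x\ge0,\quad \theta=(\xi,\beta),$$
with the exponential density at $\xi=0$. As in Juárez and Schucany (2004), positive $\xi$ means a finite endpoint $\beta/\xi$. Put
$$u(x;\theta)=-\xi^{-1}\log(1-\xi x/\beta),\qquad z(u)=\int_0^u e^{\xi y}\,dy,$$
with $u=\infty$ at and beyond the endpoint. The variables $U_i=u(X_i;\theta)$ are standard exponential, and $U$ denotes one of them. The score is $S(x;\theta)=s(u(x;\theta);\theta)$, where
$$s(u;\theta)=\Big(z(u)-\int_0^u z(y)\,dy,\ \ \frac{(1-\xi)z(u)-1}{\beta}\Big)^{\!\top}.$$

For $\xi<1/2$ the Fisher information $I(\theta)$ is finite, and the first column of its inverse is
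$$v(\theta)=I(\theta)^{-1}e_1=\big((1-\xi)^2,\ (1-\xi)\beta\big)^\top,\qquad e_1=(1,0)^\top$$
(Hosking and Wallis, 1987). Thus the maximum likelihood estimator (MLE) of $\xi$ has asymptotic variance $V=(1-\xi)^2$. Its influence function is $-\varphi$, where $\varphi=\varphi_\xi=-v^\top s$ satisfies
$$\varphi(0)=1-\xi,\qquad \varphi'(u)=(1-\xi)^2\{(1-2\xi)z(u)-2\}.\tag{1}$$
The function $\varphi$ is convex, bounded below, and tends to infinity.

Let $\mathcal N_k(X)$ be the set of samples in $[0,\infty)^n$ that differ from $X$ in at most $k$ positions. Fix $\theta_0=(\xi_0,\beta_0)$, and let $\Theta_n$ be the ball of radius $n^{-1/4}$ around it. The *excess risk* of an estimator $T$ of $\xi$ is
$$\mathcal E_{n,k}(T)=\sup_{\theta\in\Theta_n}\Big\{n\,\mathrm E_\theta\sup_{x\in\mathcal N_k(X)}\big(T(x)-\xi\big)^2-(1-\xi)^2\Big\}.$$
Estimators are Borel functions, so the inner supremum is universally measurable. Throughout the article we assume
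$$\xi_0<1/2,\qquad k=k_n\ge1,\qquad \varepsilon=k/\sqrt n\to0.\tag{2}$$

### 2.1 The Lower Bound

Let $\mu=(1-\xi_0)\sqrt{2/\pi}$ be the mean absolute value of the limiting normal error of the MLE, and put $\lambda=2\mu\varepsilon$. Define
$$\delta_n=\min_{b}\Big[\mathrm E\{\varphi_{\xi_0}(U)-b\}_+^2+\lambda b\Big].\tag{3}$$
The first term is the variance added by clipping $\varphi$ at $b$. The second arises because $k$ errors can then move the standardized estimate by about $\varepsilon b$, in the direction in which it already errs.

The minimizer solves $2\mathrm E(\varphi_{\xi_0}-b)_+=\lambda$. For large $n$ it is $b=\varphi_{\xi_0}(t)$, where $t$ is the largest root of
$$e^{-t}\{(1-2\xi_0)z(t)-1\}=\sqrt{2/\pi}\;\varepsilon,\tag{4}$$
with $z$ taken at $\xi_0$. Table 1 gives $\delta_n$ explicitly.

**Table 1:** Asymptotic equivalents of $\delta_n$, writing $\xi$ for $\xi_0$.

| Shape | $\delta_n\sim$ |
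|---|---|
| $\xi<0$ | $\sqrt{8/\pi}\,(1-\xi)^3(-\xi)^{-1}\,\varepsilon\log(1/\varepsilon)$ |
| $\xi=0$ | $\sqrt{2/\pi}\;\varepsilon\log^2(1/\varepsilon)$ |
| $0<\xi<1/2$ | $\sqrt{8/\pi}\,(1-\xi)^4\xi^{-2}\big\{\sqrt{\pi/2}\,(1-2\xi)/\xi\big\}^{\xi/(1-\xi)}\,\varepsilon^{(1-2\xi)/(1-\xi)}$ |

**Theorem 1.** *Under (2), every sequence of estimators $T_n$, even one that depends on $\theta_0$ and $k$, satisfies*
$$\liminf_{n\to\infty}\ \mathcal E_{n,k}(T_n)/\delta_n\ge1.$$

The proof is in Appendix II. The corruption it uses picks a high threshold. If the efficient estimate of $\xi$ is too small, it adds $k$ exceedances of that threshold, and otherwise it removes $k$ of them. For short tails, the sharp constant comes from randomizing the threshold.

### 2.2 An Estimator that Attains the Bound

Let $\mathcal K$ be a compact rectangle in $\{\xi<1/2,\ \beta>0\}$ with $\theta_0$ in its interior. Let $\tilde\theta$ be the estimator of Pickands (1975), which matches the quantiles of orders $1/2$ and $3/4$, projected onto $\mathcal K$. When it is undefined, use a fixed point of $\mathcal K$.

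With $t$ from (4), choose a nondecreasing $C^2$ function $w$ such that $w(u)=\min(u,t)$ for $|u-t|\ge1/t$, $w'\le1$, and $|w''|\le Ct$. Put $w(\infty)=t$, and define
$$\bar s(\theta)=\mathrm E\,s(w(U);\theta),\qquad B(\theta)=\mathrm E\big[s(w(U);\theta)\,s(U;\theta)^\top\big],$$
$$\psi(x;\theta)=e_1^\top B(\theta)^{-1}\big\{s\big(w(u(x;\theta));\theta\big)-\bar s(\theta)\big\}.$$
As $t\to\infty$, $B\to I$ uniformly on $\mathcal K$, so the inverse exists for large $n$. The estimator is
$$T_n^*(x)=\tilde\xi(x)+\frac1n\sum_{i=1}^n\psi\big(x_i;\tilde\theta(x)\big).$$
It is one scoring step after Winsorizing the data at the fitted quantile of order $1-e^{-t}$. The level $t$ is its tuning constant.

**Theorem 2.** *Under (2), $\mathcal E_{n,k}(T_n^*)\le\{1+o(1)\}\delta_n$. Consequently*
$$\inf_T\ \mathcal E_{n,k}(T)\sim\delta_n.$$

The proof is in Appendix III.

## 3 Comparison to the MDPDE

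The MDPDE solves
$$\sum_{i=1}^n\Psi_\alpha(x_i;\theta)=0,\qquad \Psi_\alpha(x;\theta)=S(x;\theta)f^\alpha(x;\theta)-\int Sf^{1+\alpha}.\tag{5}$$
We set $Sf^\alpha=0$ at and beyond the endpoint. Juárez and Schucany (2004) also impose $\xi\max_i x_i<\beta$. For $\xi_0>0$, one very large error then excludes a whole neighborhood of $\theta_0$, so we give the MDPDE the benefit of dropping this constraint.

For $\xi>0$, $|Sf^\alpha|$ has order $(\beta/\xi-x)^{\alpha(1-\xi)/\xi-1}$ near the endpoint. The influence function is therefore unbounded when $\xi>\alpha/(1+\alpha)$, although the support is compact. This corrects the boundedness statement in Section 2.2 of their article. It is also the reason that short tails are difficult for the MDPDE.

Equation (5) can have several roots. Call a rule $\hat\theta_n=(\hat\xi_n,\hat\beta_n)$ a *stable solution* if, uniformly over $\theta\in\Theta_n$:

- with probability tending to one, $\hat\theta_n(x)$ solves (5) for every $x\in\mathcal N_k(X)$;
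- $\sup_{x\in\mathcal N_k(X)}|\hat\theta_n(x)-\theta|=O_P(n^{-1/2})$.

A rule that is not stable either fails to deliver a root or loses root-$n$ consistency under $k$ errors.

**Theorem 3.** *Assume (2) and $\xi_0\neq0$. Let $\alpha_n\in[0,1]$ be any deterministic sequence, and let $\hat\theta_n$ be a stable solution of (5) with $\alpha=\alpha_n$. Put*
$$r_n=\varepsilon^{1/3}\quad\text{if }\xi_0<0,\qquad r_n=\frac{\log(k\log n)}{\log n}\quad\text{if }0<\xi_0<\tfrac12 .$$
*Then $\liminf_{n}\mathcal E_{n,k}(\hat\xi_n)/r_n^2>0$.*

The proof is in Appendix IV. In both cases $r_n^2/\delta_n\to\infty$. For short tails and $k\ge n^{c}$ with any $c>0$, $r_n$ stays away from zero. No stable MDPDE then attains even the first-order risk $(1-\xi)^2$, whereas $T_n^*$ attains it for every $k=o(\sqrt n)$.

## 4 Example

Table 2 evaluates the results for a single gross error, at three shapes from the simulation study of Juárez and Schucany (2004). To guard against one error, the optimal estimator Winsorizes a growing number of observations.

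**Table 2:** Leading terms for $k=1$, with constants rounded.

| $\xi_0$ | Minimax excess | Number Winsorized, $ne^{-t}$ | Excess of a stable MDPDE, at least of order |
|---|---|---|---|
| $-1$ | $6.38\,n^{-1/2}\log n$ | $0.40\,n^{1/2}$ | $n^{-1/3}$ |
| $-1/4$ | $6.23\,n^{-1/2}\log n$ | $0.16\,n^{1/2}$ | $n^{-1/3}$ |
| $1/3$ | $3.18\,n^{-1/4}$ | $0.71\,n^{1/4}$ | $(\log\log n/\log n)^2$ |

## 5 Concluding Remarks

Theorems 1 and 2 show exactly how far the trade-off between robustness and efficiency can be improved for $\xi<1/2$ and $k=o(\sqrt n)$. The unavoidable loss depends on the tail of the efficient influence function through (3). The MDPDE pays more, because a small $\alpha$ perturbs the score of every observation while restraining the most influential ones only weakly.

These results are asymptotic, and we do not claim that the leading terms are accurate at $n=100$. The lower bound uses errors that depend on the sample, so it does not apply to independent mixture contamination. Theorem 3 is a lower bound only, and it does not cover a data-driven $\alpha$.

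## Appendix I: Preliminary Estimates

Write $\xi_+=\max(\xi_0,0)$ and $\delta=\delta_n$. Let $b$ be the minimizer in (3), and put $Q=\delta-\lambda b$. Fix $q>2$ with $q\xi_+<1$. The number $\eta>0$ is as small as needed, and $c,C$ denote positive constants. All estimates are uniform in $|\theta-\theta_0|\le2n^{-1/4}$.

**Tail estimates.** By (4), $t\sim\log(1/\varepsilon)/(1-\xi_+)$, so $|\xi-\xi_0|\,t\to0$. Formula (1) then gives
$$\varphi_\xi(t)/b\to1,\qquad \varphi'_\xi(t)/b\to\xi_+,\qquad \varphi'_\xi(t+y)/\varphi'_{\xi_0}(t)\to e^{\xi_+y}.$$
For $y\ge-1$, both $|\varphi'_\xi(t+y)|$ and $|\partial_us(t+y;\theta)|$ are at most $C\varphi'_{\xi_0}(t)e^{(\xi_++\eta)y}$. By dominated convergence,
$$\lambda\sim\frac{2\varphi'_{\xi_0}(t)e^{-t}}{1-\xi_+},\qquad Q\sim \mathrm E\{\varphi_\xi(U)-\varphi_\xi(t)\}_+^2\sim\frac{2\varphi'_{\xi_0}(t)^2e^{-t}}{(1-\xi_+)(1-2\xi_+)}.\tag{6}$$
Put $a=(1-2\xi_+)/(1-\xi_+)$ and $m_r=\mathrm E\{\varphi_\xi(U)\mid U>r\}$. For fixed $y\ge0$ we obtain
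$$\frac{\lambda b}{\delta}\to a,\qquad \frac{\lambda^2e^t}{\delta}\to\frac{2a\xi_+}{1-\xi_+},\qquad \frac{m_{t+y}}b\to\frac{e^{\xi_+y}}{1-\xi_+},\tag{7}$$
and $\mathrm E\{\varphi_\xi(U)^2\mid U>t+y\}=O(b^2)$. Table 1 follows from (1), (4), and $\delta\sim\lambda b/a$. In particular,
$$b\to\infty,\qquad \delta\asymp\varepsilon b\to0,\qquad b=o(\sqrt n),\qquad n^{-1/2}=o(\delta).$$

**Derivatives.** At fixed $x$ we have $\beta\,\partial_\beta u=-z(u)$ and $\partial_\xi u=\int_0^uz$. Also $f^\alpha=\beta^{-\alpha}e^{-\alpha(1-\xi)u}$. By the chain rule, inside the support and for $\theta$ near $\theta_0$,
$$|\nabla u|\le Ce^{(\xi_++\eta)u},\qquad |\nabla^j\Psi_\alpha|\le Ce^{\{(j+1)\xi_++\eta\}u},\quad j=0,1,2,\tag{8}$$
uniformly in $\alpha\in[0,1]$. Here $\nabla$ differentiates in $\theta$. Integrating the first bound along a segment shows that
$$|u(x;\theta')-u(x;\theta)|\le C|\theta'-\theta|\,e^{(\xi_++\eta)r}\quad\text{when }u(x;\theta)\le r,\tag{9}$$
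provided the right side tends to zero.

Let $J_\alpha=\int SS^\top f^{1+\alpha}$. It is uniformly nonsingular for $\alpha\in[0,1]$, and $J_0=I$.

**Lemma 1.** *Let $0<\gamma<\min(1/2,\,1-2\xi_+)$ and $\alpha=\alpha_n\in[0,1]$. Under $\theta$, for every fixed $A$,*
$$\sup_{|\theta'-\theta|\le A/\sqrt n}\Big|\frac1n\sum_i\nabla\Psi_\alpha(X_i;\theta')+J_\alpha(\theta)\Big|=O_P(n^{-\gamma}).$$

*Proof.* With probability tending to one, $\max_i U_i\le(1+\eta)\log n$. On this event (9) gives $u(X_i;\theta')\le U_i+1$ for all $i$ and all $\theta'$ in the ball.

Differentiating $\mathrm E_\theta\Psi_\alpha(X_1;\theta)=0$ gives $\mathrm E_\theta\nabla\Psi_\alpha=-J_\alpha$. By (8), $\nabla\Psi_\alpha$ has a bounded moment of order $1/(1-\gamma)\in(1,2)$. The inequality of von Bahr and Esseen (1965) bounds the moment of this order of a centered sum by $Cn$, which gives the claim at $\theta'=\theta$.

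The variation over the ball is at most $Cn^{-3/2}\sum_ie^{(3\xi_++\eta)U_i}$. A sum of $n$ nonnegative variables with bounded moments of order $p\le1$ is $O_P(n^{1/p})$. The variation is therefore $O_P(n^{-3/2+\max(1,\,3\xi_++2\eta)})=O_P(n^{-\gamma})$. ∎

**Averaging over the parameter.** Draw $\theta$ from the density $\pi_n(\theta)=n^{1/2}\pi(n^{1/4}(\theta-\theta_0))$. Here $\pi$ is a smooth density on $\mathbb R^2$, supported in the unit ball, with finite Fisher information. In Lemma 2 and Appendices II and IV, expectations and norms refer to the joint law of $\theta$ and the data.

Projecting an estimator $T$ onto $[\xi_0-1,\xi_0+1]$ does not increase its risk, so we take $T$ bounded. Put
$$Y=\sqrt n\{\xi-T(X)\},\qquad L=n^{-1/2}\sum_i\varphi_\xi(U_i),\qquad R=Y-L.$$
By the Marcinkiewicz–Zygmund inequality, $\|L\|_q=O(1)$.

**Lemma 2.** *We have $|\mathrm E\,LR|\le Cn^{-1/4}\|R\|_2$. Hence $\mathrm EY^2-\mathrm EV\ge\frac12\|R\|_2^2-Cn^{-1/2}$.*

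*Proof.* The joint density $p_\theta$ of the sample is $C^1$ in $\theta$, because $\xi<1/2$. Integration by parts gives
$$\iint(T-\xi)\operatorname{div}(v\pi_np_\theta)\,d\theta\,dx=\mathrm EV.$$
Put $W=\operatorname{div}(v\pi_n)/\pi_n$, so that $\|W\|_2=O(n^{1/4})$. The identity reads $\mathrm E\,YL-n^{-1/2}\mathrm E\,YW=\mathrm EV$. Since $\mathrm EL^2=\mathrm EV$ and $\mathrm E\,LW=0$, we get $\mathrm E\,LR=n^{-1/2}\mathrm E\,RW$. Both claims follow. ∎

## Appendix II: Proof of Theorem 1

Pass to a subsequence along which $\mathcal E_{n,k}(T_n)/\delta$ converges to its lower limit $e^*$. We may assume $e^*<\infty$. Lemma 2 then gives
$$\|R\|_2^2=O(\delta),\qquad \mathrm E\,LR=o(\delta).\tag{10}$$

**Step 1: the corruption.** Fix $y\ge0$. Put $r=t+y$, $p=e^{-r}$, and $\sigma=k/\sqrt{np}$. By (7), $\sigma^2=O(\delta)$. Thus $np\ge\sigma^{-2}\ge c/\delta$ and $k=o(\sqrt{np})$.

Take the following independently of each other and of $\theta$:

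- variables $U_1^+,\dots,U_n^+$ with the law of $U$ given $U>r$;
- variables $U_1^-,\dots,U_n^-$ with the law of $U$ given $U\le r$;
- a uniform random permutation;
- a binomial $(n,p)$ variable $N$, whose mass function we call $g$.

For $0\le j\le n$, put $U_i^+$ in slot $i$ if $i\le j$, and $U_i^-$ otherwise. Permute the slots and transform them to the $x$ scale using $\theta$. Call the result $x(j)$, and let $Y(j)$ and $L(j)$ be the corresponding values of $Y$ and $L$. Then $X=x(N)$ is a GPD sample, and $x(N\pm k)\in\mathcal N_k(X)$ whenever it is defined.

Let $n_0=\lceil2np\rceil$ and
$$\Lambda=n^{-1/2}\sum_{i>n_0}\{\varphi_\xi(U_i^-)-\mathrm E_\theta\varphi_\xi(U_i^-)\}.$$
Let $\zeta=\pm1$ be the sign of $\Lambda$. Given $\theta$,
$$\mathrm E_\theta L\Lambda=n^{-1}\sum_{i>n_0}\mathrm P(N<i)\operatorname{Var}_\theta\varphi_\xi(U_i^-)=V+o(1),$$
and $\mathrm E_\theta\Lambda^2=V+o(1)$. Hence $\|L-\Lambda\|_2\to0$ and $\mathrm E|\Lambda|\to\mu$.

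Put $N'=N+\zeta k$ and $\mathcal J=\{j:|j-np|\le np/2\}$. Since $N$ is independent of everything else,
$$\mathcal E_{n,k}(T_n)+\mathrm EV\ge\mathrm E\big[Y(N')^2;\,N'\in\mathcal J\big]=\mathrm E\,\ell Y^2,\qquad \ell=\mathbf 1_{\{N\in\mathcal J\}}\frac{g(N-\zeta k)}{g(N)}.\tag{11}$$

Let $M_y=(N-np)/\sqrt{np}$. We have
$$\frac{g(j-1)}{g(j)}=\frac{j(1-p)}{(n-j+1)p}.$$
Adding $k$ logarithms of such ratios shows that $\log\ell=\sigma\zeta M_y+o(\sigma)$ for bounded $M_y$, and that $|\log\ell|\le C\sigma(1+|M_y|)$ on $\{N\in\mathcal J\}$. The exponential moments of $M_y$ are bounded, and $\mathrm P(N\notin\mathcal J)\le2e^{-c/\sigma^2}$. Therefore
$$\|\ell-1-\sigma\zeta M_y\|_{h}=o(\sigma)\quad\text{for every finite }h.\tag{12}$$

**Step 2: expansion of the risk.** We expand $\ell Y^2=\ell L^2+2\ell LR+\ell R^2$.

For the first term, let $D=L(N')-L(N)$ on $\{N'\in\mathcal J\}$, and $D=0$ otherwise. Then
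$$\mathrm E\,\ell L^2=\mathrm E[L(N')^2;\,N'\in\mathcal J]\ge\mathrm E[L^2;\,N'\in\mathcal J]+2\,\mathrm E\,LD.$$
The first expectation on the right is $\mathrm EV+o(\delta)$, by Hölder's inequality and $\mathrm P(N'\notin\mathcal J)\le2e^{-c/\delta}$.

When $N'\in\mathcal J$, all changed slots have index at most $n_0$. On this event, given $\theta$, $N$, and the variables defining $\Lambda$, the mean of $D$ is $\zeta\varepsilon\{m_r+o(1)\}$. Also $\|D\|_2=O(\varepsilon b)=O(\delta)$, so replacing $L$ by $\Lambda$ in $\mathrm E\,LD$ costs $o(\delta)$. Since $\zeta\Lambda=|\Lambda|$,
$$\mathrm E\,\ell L^2\ge\mathrm EV+\lambda\,\mathrm Em_r+o(\delta).$$

For the second term, (10), (12), and Hölder's inequality give $\mathrm E\,\ell LR=\sigma\mathrm E[\zeta LM_yR]+o(\delta)$. The difference $\zeta L-|L|$ tends to zero in $L^2$ and is bounded in $L^q$. It therefore tends to zero in every intermediate norm, and $\zeta L$ may be replaced by $|L|$.

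Substituting in (11), we obtain
$$\mathcal E_{n,k}(T_n)\ge\mathrm E\,\ell R^2+\lambda\,\mathrm Em_{t+y}+2\sigma\,\mathrm E\big[|L|M_yR\big]+o(\delta).\tag{13}$$

If $\xi_0\le0$, take $y=0$. By (7), $\sigma^2=o(\delta)$ and $\lambda m_t\sim\delta$, so (13) proves the theorem. Assume from now on that $\xi_0>0$.

**Step 3: asymptotic independence.** The variable $M_y$ standardizes the count $\#\{i:U_i>t+y\}$, so it is a function of $(\theta,X)$. Along a further subsequence, $R/\sqrt\delta$, $L$, and the $M_y$ for rational $y\ge0$ converge jointly in law to $R^*$, $L^*$, and $M_y^*$. Here $L^*$ is $N(0,V_0)$ with $V_0=(1-\xi_0)^2$. The $M_y^*$ are centered Gaussian with covariances $e^{-|y-y'|/2}$.

We claim that $L^*$ is independent of $(R^*,M_y^*)$. Fix $h\in\mathbb R$ and put $\theta'=\theta+hv(\theta_0)/\sqrt n$. Write $L(\theta')$, $R(\theta')$, and $M_y(\theta')$ for the variables computed from the same data at $\theta'$.

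Apply Lemma 1 with $\alpha=0$ and $\gamma=(1-2\xi_0)/2$. It shows that the log likelihood ratio of $\theta'$ to $\theta$ is $-hL-h^2V_0/2+o_P(1)$, and that
$$L(\theta')-L(\theta)=\sqrt n(\xi'-\xi)+O_P(n^{-\gamma}).$$
The variable $Y$ changes by exactly $\sqrt n(\xi'-\xi)$. Since $\gamma>(1-2\xi_0)/\{4(1-\xi_0)\}$, Table 1 gives $n^{-\gamma}=o(\sqrt\delta)$. Thus $R(\theta')-R(\theta)=o_P(\sqrt\delta)$.

By (9), the threshold defining $M_y$ moves by $O(n^{-1/2}e^{(\xi_0+\eta)r})$ on the $U$ scale. Markov's inequality gives
$$M_y(\theta')-M_y(\theta)=O_P(e^{(\xi_0+\eta-1/2)r})=o_P(1).$$

Finally, translating $\pi_n$ by $O(n^{-1/2})$ changes it by $o(1)$ in total variation. So when the data are drawn under $\theta'$, the pair $(R(\theta')/\sqrt\delta,\,M_y(\theta'))$ still converges to $(R^*,M_y^*)$. Le Cam's third lemma now yields, for every bounded continuous $F$ and every $h$,
$$\mathrm EF(R^*,M_y^*)=\mathrm E\big[F(R^*,M_y^*)\,e^{-hL^*-h^2V_0/2}\big].$$
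Uniqueness of Laplace transforms proves the claim.

**Step 4: randomizing the threshold.** Divide (13) by $\delta$. Since $\ell\to1$ in probability, Fatou's lemma applies to the first term. The product $|L|M_yR/\sqrt\delta$ is uniformly integrable by Hölder's inequality. By Step 3, its expectation tends to $\mu\,\mathrm ER^*M_y^*$. Using $2\mu\sigma=\lambda e^{(t+y)/2}$ and (7), we get, for every rational $y\ge0$,
$$e^*\ge\mathrm ER^{*2}+\frac{a\,e^{\xi_0y}}{1-\xi_0}+\Big(\frac{2a\xi_0}{1-\xi_0}\Big)^{1/2}e^{y/2}\,\mathrm ER^*M_y^*.$$
Average this over a probability measure $\nu$ on finitely many rationals, and complete the square in $R^*$:
$$e^*\ge\frac a{1-\xi_0}\int e^{\xi_0y}\,d\nu(y)-\frac{a\xi_0}{2(1-\xi_0)}\iint e^{\min(y,y')}\,d\nu(y)\,d\nu(y').$$

Take for $\nu$ the law of an exponential variable of rate $1-\xi_0$, truncated above and rounded down to a grid. Let the truncation level grow and the mesh shrink. By dominated convergence, the two integrals tend to $1/a$ and $2/a$. Therefore
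$$e^*\ge\frac1{1-\xi_0}-\frac{\xi_0}{1-\xi_0}=1.\qquad∎$$

## Appendix III: Proof of Theorem 2

Fix $\theta\in\Theta_n$. Expectations in this appendix are under $\theta$.

**Variance and range of $\psi$.** By construction $\mathrm E\psi=0$ and $\mathrm E\psi S=e_1$. Hence $\mathrm E\nabla\psi=-e_1$, the function $\psi+\varphi$ is orthogonal to $1$ and $S$, and $\mathrm E\psi^2=V+\|\psi+\varphi\|_2^2$.

Since $B-I\to0$, we can write
$$\psi=-\varphi(w(u))+c_n^\top s(w(u);\theta)+\text{constant},\qquad c_n\to0.\tag{14}$$
By the orthogonality,
$$\|\psi+\varphi\|_2\le\|\varphi(U)-\varphi(w(U))\|_2+|c_n|\,\|s(U;\theta)-s(w(U);\theta)\|_2.$$
By (6) and the bounds preceding it, the first norm is $\{1+o(1)\}\sqrt Q$ and the last norm is $O(\sqrt Q)$. Thus $\mathrm E\psi^2\le V+Q+o(\delta)$.

On $[0,t]$ we have $|s|\le Cb$ and $-C\le\varphi\le\{1+o(1)\}b$. By (14), the range of $\psi(\cdot;\theta')$ has length at most $\{1+o(1)\}b$, uniformly in $|\theta'-\theta_0|\le2n^{-1/4}$.

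**The initial estimator.** Put $\Delta=\sup_{x\in\mathcal N_k(X)}|\tilde\theta(x)-\theta|$. Replacing $k$ observations moves each sample quantile by at most $k=o(\sqrt n)$ ranks. Near the true quantiles, $\tilde\theta$ is a smooth function of the sample quantiles. The Dvoretzky–Kiefer–Wolfowitz inequality and the compactness of $\mathcal K$ give
$$\mathrm P(\sqrt n\Delta>y)\le Ce^{-cy^2}.$$
Since $|T_n^*|$ is bounded by a power of $n$, the event $\Delta>n^{-1/2+\eta}$ contributes $o(\delta)$ to the risk.

**The remainder.** Let $|\theta'-\theta|\le n^{-1/2+\eta}$. Because $\xi_+/\{2(1-\xi_+)\}<1/2$, (9) applies with $r=t+1$. The first two derivatives of $\bar s$ and $B^{-1}$ are bounded. The factor $t$ from $w''$ occurs only where $u\ge t-1$, so it can be absorbed in $e^{\eta u}$. As in (8),
$$|\nabla\psi(X_i;\theta')|\le CG_i,\qquad |\nabla^2\psi(X_i;\theta')|\le CH_i,$$
where
$$G_i=e^{(2\xi_++\eta)\min(U_i,t)},\qquad H_i=e^{(3\xi_++\eta)\min(U_i,t)}.$$

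We have $\|G_1\|_q=o(b)$ and $\mathrm EH_1=o(b)$. For $\xi_0\le0$ both quantities are bounded. For $\xi_0>0$, extract the factor $e^{(\xi_0-\eta)t}=o(b)$, and use $q(\xi_0+2\eta)<1$ and $2\xi_0+2\eta<1$, respectively.

Moreover $\|H_1\|_q\le e^{\xi_+t}\|G_1\|_q=o(b\sqrt n)$. The Marcinkiewicz–Zygmund inequality therefore gives
$$\Big\|e_1+\frac1n\sum_i\nabla\psi(X_i;\theta)\Big\|_q=o(b/\sqrt n),\qquad\Big\|\frac1n\sum_iH_i\Big\|_q=o(b).$$

Let $x\in\mathcal N_k(X)$. In the sum defining $T_n^*(x)$, restore the original observations while keeping $\tilde\theta(x)$ fixed. This changes the estimate by at most $\{1+o(1)\}kb/n$. Now expand around $\theta$. With $Z=n^{-1/2}\sum_i\psi(X_i;\theta)$, on the event $\Delta\le n^{-1/2+\eta}$ we get
$$\sup_{x\in\mathcal N_k(X)}\sqrt n\,|T_n^*(x)-\xi|\le|Z|+\{1+o(1)\}\varepsilon b+\rho_n,$$
where
$$\rho_n=\sqrt n\,\Delta\Big|e_1+\frac1n\sum_i\nabla\psi(X_i;\theta)\Big|+C\sqrt n\,\Delta^2\,\frac1n\sum_iH_i.$$

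By Hölder's inequality, $\|\rho_n\|_2=o(b/\sqrt n)=o(\delta)$. Also $\|Z+L\|_2\to0$, so $\mathrm E|Z|\to\mu$. Squaring and taking expectations bounds the risk by
$$V+Q+2\mu\varepsilon b+o(\delta)=V+\delta+o(\delta).$$
The second assertion follows from Theorem 1. ∎

## Appendix IV: Proof of Theorem 3

Use the notation of Lemma 2 for $T=\hat\xi_n$, and let $Y(x)=\sqrt n\{\xi-T(x)\}$. The projection of $T$ is inactive with probability tending to one. By Lemma 2,
$$\mathcal E_{n,k}(\hat\xi_n)\ge\mathrm E\Big[\sup_{x\in\mathcal N_k(X)}Y(x)^2-Y^2\Big]+\tfrac12\|R\|_2^2-Cn^{-1/2}.\tag{15}$$
The quantity in brackets is nonnegative, and $n^{-1/2}=o(r_n^2)$. It suffices to consider subsequences along which $\alpha=\alpha_n$ converges and either $\alpha\ge cr_n$ or $\alpha=o(r_n)$.

**Case 1: $\alpha\ge cr_n$.** Put $\psi_\alpha=e_1^\top J_\alpha^{-1}\Psi_\alpha$, so that $\psi_0=-\varphi$. Stability and Lemma 1 give
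$$R=-n^{-1/2}\sum_i(\psi_\alpha+\varphi)(U_i)+O_P(n^{-\gamma}).\tag{16}$$
The remainder is $o_P(\alpha)$. For $\xi_0<0$ take $\gamma=1/3$, and for $\xi_0>0$ any admissible $\gamma$ will do.

As a function of $u$, $(\psi_\alpha+\varphi)/\alpha$ converges in $L^2(e^{-u}du)$. We check that the limit is not zero. Note that $\varphi$ is a linear combination of $1$, $u$, and $e^{\xi u}$, in which $u$ has a nonzero coefficient.

- If $\lim\alpha>0$, put $\alpha'=\alpha(1-\xi)$. Then $\psi_\alpha$ is a combination of $1$, $e^{-\alpha'u}$, $ue^{-\alpha'u}$, and $e^{(\xi-\alpha')u}$, so it cannot cancel the term $u$.
- If $\alpha\to0$, the limit is $(1-\xi_0)u\varphi(u)$ plus a combination of $1$, $u$, and $e^{\xi_0u}$. It contains a nonzero multiple of $u^2$.

Thus $R/\alpha$ has a nondegenerate normal limit. Fatou's lemma gives $\|R\|_2^2\ge c\alpha^2$, and (15) settles this case.

**Case 2: $\alpha=o(r_n)$.** Now $\alpha\to0$. Expansion (16) still holds, so $Y$ converges in law to $N(0,V_0)$. It suffices to find $x\in\mathcal N_k(X)$ such that
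$$Y(x)-Y\ge cr_n^2\quad\text{with probability tending to one}.\tag{17}$$
Indeed, when also $Y\ge1$, the bracket in (15) is at least $2cr_n^2$.

Replace $X_1,\dots,X_k$ by a common value $x^*$. Let $\hat\theta$ and $\hat\theta'$ be the estimates before and after the replacement, and subtract their estimating equations. By (8) and (9), the removed terms sum to $O_P(k)$. Lemma 1 gives
$$\hat\theta'-\hat\theta=\frac kn\{I(\theta_0)^{-1}+o_P(1)\}\{\Psi_\alpha(x^*;\hat\theta')+O_P(1)\}.\tag{18}$$

*Heavy tails.* Choose $x^*$ with $u(x^*;\theta)=1/r_n$. For $\xi_0<0$ we have $|\nabla u|\le C(1+u)$, so $u(x^*;\hat\theta')=\{1+o_P(1)\}/r_n$. Since $\alpha/r_n\to0$, $f^\alpha(x^*;\hat\theta')\to1$ in probability. Hence
$$\Psi_\alpha(x^*;\hat\theta')=\frac{e_1+o_P(1)}{\xi_0r_n}.$$
By (18), $Y(x)-Y=\{V_0/|\xi_0|+o_P(1)\}\,\varepsilon/r_n$. Since $\varepsilon/r_n=r_n^2$, (17) follows.

*Short tails.* Let $\omega(\theta)=\beta/\xi$ be the endpoint, and put $d_n=r_n^2/\sqrt n$. Then $k/n=o(d_n)$: either $k\le n^{1/4}$ and $\varepsilon\le n^{-1/4}$, or $r_n\ge1/4$. Choose
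$$x^*=\omega(\hat\theta)-d_n,\qquad\text{and put}\qquad d=\omega(\hat\theta')-x^*=O_P(n^{-1/2}).$$

If $d>0$, then
$$S(x^*;\hat\theta')=(1/\hat\xi'-1)\nabla\omega(\hat\theta')/d+O_P(1+|\log d|).$$
Define $\kappa=(1/\hat\xi'-1)f^\alpha(x^*;\hat\theta')/d$ if $d>0$, and $\kappa=0$ otherwise. Equation (18) becomes
$$\hat\theta'-\hat\theta=\frac{k\kappa}n\{I^{-1}\nabla\omega(\theta_0)+o_P(1)\}+o_P(d_n).\tag{19}$$
At $\theta_0$ we have $c_1=\nabla\omega^\top I^{-1}\nabla\omega>0$ and
$$e_1^\top I^{-1}\nabla\omega=-\beta_0(1-\xi_0)(1-2\xi_0)/\xi_0^2<0.\tag{20}$$
Consequently
$$d=d_n+\{c_1+o_P(1)\}\,k\kappa/n+o_P(d_n).$$

The remaining statements hold with probability tending to one. The last display gives $d\ge d_n/2\ge1/n$. Therefore
$$f^\alpha(x^*;\hat\theta')\ge cn^{-C\alpha}=c\,(k\log n)^{-o(1)}.$$
Suppose that $k\kappa/n\le d_n$. Then $d\le Cd_n$, and so
$$1\ge\frac{k\kappa}{nd_n}\ge c\,k\,r_n^{-4}(k\log n)^{-o(1)}.$$
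The right side tends to infinity. If $k\le\log n$, this follows from $r_n^{-4}\ge(\log n)^3$. If $k>\log n$, it follows from $k\log n\le k^2$ and $r_n\le1$.

This contradiction shows that $k\kappa/n>d_n$. By (19) and (20), $Y(x)-Y\ge c\sqrt n\,d_n=cr_n^2$, which is (17). ∎
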